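# Tight Limits on Provable Reconstruction Attacks Beyond Two Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

For 2-layer ReLU networks on univariate data, margin maximization lets an attacker list points of which a constant fraction are training points. We determine how this guarantee degrades with depth. For networks of depth $2r$ with hidden widths $k,2,k,\dots,2,k$, where $4\mid k$, the best fraction that any attack can guarantee lies between $(k+1)^{1-r}/30$ and $3r(k+1)^{1-r}$. In particular, no constant fraction is possible at depth 4. The impossibility holds even if the network is a *global* margin maximizer and the attacker knows its weights and its margin. The matching attack needs only a KKT point, and applies to every depth and all widths.

## 1 Introduction

Gradient methods bias homogeneous networks towards KKT points of a margin maximization problem (Lyu and Li, 2020; Ji and Telgarsky, 2020), and Haim et al. (2022) used this bias to reconstruct training data. Smorodinsky, Vardi and Safran (2026) gave a guarantee for an attack of this kind. They consider a univariate 2-layer network that is a local optimum of the margin problem and has an always-active neuron. From its weights they construct a finite set of which at least a quarter are training points, regardless of the width and the sample size. Drabik et al. (2026) raised the fraction to 1 for global optima, under a mild condition on the data.

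The implicit bias is present at every depth, and Smorodinsky et al. leave deeper networks as an open problem. We show that the obstacle is information-theoretic. A single deep network can be the global margin maximizer for many training sets, with no point belonging to more than a small fraction of them.

Section 2 fixes the setting. Section 3 presents the impossibility result, and Section 4 presents an attack that matches it. Complete proofs are in the appendices.

### Our contributions

- We construct a globally optimal network of depth $2r$ and width $k$ on which no attack achieves a fraction above $3r(k+1)^{1-r}$ (Theorem 3.1). This is $6/(k+1)$ at depth 4, and it is exponentially small in the depth already at width 4.
- We give an attack on every KKT point of every homogeneous fully connected univariate ReLU network (Theorem 4.1). Its guarantee is independent of the sample size and of the width of the first layer. It needs neither local optimality nor an always-active neuron.
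- On the architecture of the construction, the two bounds agree up to a factor of $90r$ (Corollary 4.2).

### Related work

**Provable reconstruction.** The closest works are Smorodinsky et al. (2026) and Drabik et al. (2026), both restricted to two layers. Guarantees are also known for two-layer polynomial networks (Shen et al., 2026) and for models that are linear in their parameters (Tansley et al., 2026).

**Limits of reconstruction.** Refael et al. (2025) split and merge training points within an activation region to obtain other solutions of the KKT equations. For 2-layer networks these can be moved arbitrarily far while staying on the margin, provided that the data lie in a proper subspace. Univariate data offer no such spare direction. Our alternative training sets instead place their margin points in different activation regions, and they preserve global optimality.

**Techniques.** Our network composes zigzags, as in Montúfar et al. (2014) and Telgarsky (2016). Determining a matrix product from entries that vary one index at a time resembles cross approximation (Oseledets and Tyrtyshnikov, 2010). Bounding the squared norm by products of weights is standard (Neyshabur et al., 2015). Relating breakpoints to training points through the KKT conditions follows Safran et al. (2022) and Smorodinsky et al. (2026).

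## 2 Preliminaries and notation

Write $\bar x=(x,1)^\top$, and let $[\cdot]_+$ be the coordinatewise ReLU. We consider networks
$$\Phi(\theta;x)=W_L\big[W_{L-1}\cdots[W_1\bar x]_+\cdots\big]_+,\qquad W_\ell\in\mathbb R^{k_\ell\times k_{\ell-1}},\quad k_0=2,\quad k_L=1.$$
Only the first layer has biases, so $\Phi$ is homogeneous in $\theta$. We denote by $\mathcal N(r,k)$ the architecture of depth $2r$ with hidden widths $k,2,k,\dots,2,k$, and call its hidden layers *wide* and *narrow*. Whenever it appears, $r\ge2$, $k$ is a positive multiple of 4, and $q=k+1$.

A training set $X=\{(x_i,y_i)\}_{i=1}^n\subset\mathbb R\times\{\pm1\}$ is always assumed to contain both labels. The margin problem is
$$\min_\theta\ \tfrac12\|\theta\|^2\quad\text{s.t.}\quad y_i\Phi(\theta;x_i)\ge m\ \text{ for all } i. \tag{1}$$
The margin value $m>0$ only rescales the solutions. A point $x$ is *on the margin* if $|\Phi(\theta;x)|=m$.

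A feasible $\theta$ is a *KKT point* if
$$\theta=\sum_i\lambda_iy_i\mathbf g_i,\qquad \lambda_i\ge0,\qquad \lambda_i=0\text{ unless }x_i\text{ is on the margin}. \tag{2}$$
Here $\mathbf g_i$ is a convex combination of gradients of $\Phi(\cdot\,;x_i)$ computed by the chain rule, with any derivative in $[0,1]$ allowed for a ReLU at zero. This includes all Clarke subgradients, so every local optimum of (1) is a KKT point (Lyu and Li, 2020).

**Definition 2.1.** An *attack* maps $(\theta,m)$, possibly at random, to a nonempty finite set $S\subset\mathbb R$. It *guarantees the fraction $p$* on a class of instances $(X,\theta,m)$ if, on each of them, the expected fraction of points of $S$ that are training inputs is at least $p$. For a given architecture, $p_{\rm KKT}$ is the supremum of the fractions that can be guaranteed when $\theta$ is a KKT point of (1). We define $p_{\rm glob}$ in the same way for global optima.

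Clearly $p_{\rm KKT}\le p_{\rm glob}$. We place no computational restriction on attacks.

## 3 A margin maximizer that hides its training set

**Theorem 3.1.** *There are a network $\theta^*$ in $\mathcal N(r,k)$, numbers $m,\varepsilon>0$, and a random training set $X$ of fixed size, such that:*

1. *For every realization of $X$, the network $\theta^*$ is a global optimum of (1), and each of its narrow neurons is active on all training points.*
2. *Every fixed interval of length $\varepsilon$ contains a training input with probability at most $3rq^{1-r}$.*

The network does not depend on $X$, so neither does the output of an attack. By the second item, the expected fraction of training inputs in $S$ is at most $3rq^{1-r}$, and hence the same bound holds for some realization of $X$. This remains true if each candidate is replaced by an interval of length $\varepsilon$. Likewise, a list that contains even one training input with probability $1/2$ must have at least $q^{r-1}/(6r)$ entries.

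The idea of the proof is as follows. The network changes sign $q^r$ times, which is the maximum for its architecture. We put one random training point, strictly beyond the margin, in each region of constant sign. This forces every feasible competitor to have the same combinatorial structure as $\theta^*$.

We then surround at most $3rq$ of the zeros by close pairs of margin points. These few zeros determine all the others, and they can be chosen in many ways. A competitor that displaces them by $\delta$ saves $O(\delta)$ in squared norm. However, it must become steeper to keep the margin, which costs $\Omega(\delta/m)$. For small $m$, no competitor gains. The proof is in Appendix A.

If local optimality suffices, the training set can be very small.

**Corollary 3.2.** *With "global" replaced by "local", Theorem 3.1 holds with at most $6rq$ training points, all on the margin. Moreover, $p_{\rm KKT}\le3rq^{1-r}$ for every architecture of depth $2r$ whose layers are at least as wide as those of $\mathcal N(r,k)$.*

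*Proof.* Delete the points that are beyond the margin. This leaves at most $3rq$ pairs, and does not change the feasible set near $\theta^*$. For wider layers, add neurons whose incoming and outgoing weights are zero. The gradients with respect to the new weights vanish, so (2) still holds. ∎

For $k=4$ we get $n\le30r$ and a fraction of at most $3r\cdot5^{1-r}$, which is exponentially small in the sample size.

## 4 An attack for every depth

Let $(w_j,b_j)$ be the rows of $W_1$, and let $U_j\in\mathbb R^{k_2}$ be the columns of $W_2$. In this section, sums over $j$ range over the neurons with $w_j\ne0$. Their breakpoints $t_j=-b_j/w_j$ cut the line into closed *cells*, two of them unbounded.

Each cell splits into closed *regions*, in whose interiors every hidden preactivation has a constant sign in $\{-,0,+\}$. Let $K$ be the largest number of regions in a cell. Each layer splits an interval into at most $k_\ell+1$ parts, so
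$$K\le\prod_{\ell=2}^{L-1}(k_\ell+1).$$
A *candidate* is a point on the margin that is not interior to a region on which $\Phi$ is constant. Each region contains at most two candidates.

The attack finds a few cells in which some candidate must be a training input. Let $\Psi$ be the space of continuous functions that are affine on each cell. Its *local basis* consists of the hat functions at the breakpoints, extended by constants to the unbounded cells, and one ramp on each unbounded cell. Each basis function is supported on at most two cells.

Call $\psi\in\Psi$ *admissible* if there are $V_j\in\mathbb R^{k_2}$ such that, for all $x$,
$$\sum_jV_j[w_jx+b_j]_+=\sum_jU_jw_j\,\mathbb 1[w_jx+b_j>0]\,\big(\psi(x)-\psi(t_j)\big). \tag{3}$$
In that case, put $\Lambda(\psi)=\sum_j\big(U_j^\top V_j+b_jw_j\psi(t_j)\big)$.

> **Algorithm 1.**
> 1. By Gaussian elimination, find a basis of the admissible functions in which each element combines at most $2k_2+1$ local basis functions.
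> 2. Pick an element $\psi$ with $\Lambda(\psi)\neq0$.
> 3. Output all candidates in the cells on which $\psi$ is not identically zero.

**Theorem 4.1.** *For every depth $L\ge2$, all widths, and every KKT point of (1), Algorithm 1 is well defined. It outputs at most $4(2k_2+1)K$ points, and at least one of them is a training input. For $\mathcal N(r,k)$ it outputs at most $30q^{r-1}$ points.*

Admissibility means that the deformation $x\mapsto x+\eta\psi(x)$ of the input can be simulated, to first order, by changing the first two layers. The quantity $\Lambda(\psi)$ is the resulting derivative of $\frac12\|\theta\|^2$. If it is nonzero, some training point in the support of $\psi$ must resist the deformation. The proof is in Appendix B.

Combining the two theorems gives our main conclusion.

**Corollary 4.2.** *For $\mathcal N(r,k)$,*
$$\frac1{30\,(k+1)^{r-1}}\ \le\ p_{\rm KKT}\ \le\ p_{\rm glob}\ \le\ \frac{3r}{(k+1)^{r-1}}.$$

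## 5 Summary and discussion

The constant-fraction guarantee for univariate reconstruction does not extend to depth 4, even under global optimality. For $\mathcal N(r,k)$ at any fixed depth, the optimal fraction is $\Theta(k^{1-r})$. Knowing that the network is globally optimal, rather than merely stationary, improves it by at most a constant factor.

**Limitations and future work.** Like the guarantees that they limit, our bounds concern worst-case training sets. We do not claim that randomly initialized training reaches $\theta^*$. Global optimality is proved for $\mathcal N(r,k)$, and only stationarity for wider architectures. When all hidden layers have width $k$ and the depth $L\ge4$ is fixed and even, our bounds place $p_{\rm KKT}$ between $\Omega(k^{1-L})$ and $O(k^{1-L/2})$. At depth 3, Theorem 4.1 gives $\Omega(k_2^{-2})$, and whether a constant is possible remains open.

## A Proofs for Section 3

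A *block* is a map $B(\mathbf p)=\sum_{j=1}^k\mathbf v_j[\mathbf w_j^\top\mathbf p]_+$ on $\mathbb R^2$. A *stack* of length $s$ is a composition
$$F=B_s\circ[\cdot]_+\circ\cdots\circ[\cdot]_+\circ B_1,$$
where $B_s$ takes values in $\mathbb R$ and the other blocks take values in $\mathbb R^2$. A network in $\mathcal N(r,k)$ is a stack of length $r$ evaluated at $\bar x$. Its squared norm is the sum of $\|\mathbf v_j\|^2+\|\mathbf w_j\|^2$ over all neurons of all blocks. Superscripts on matrices and weight vectors index blocks.

The *snake order* on $[q]^s$ sorts strings by their first digit. Ties are broken by the snake order of the remaining digits, reversed when the first digit is even.

### A.1 Stacks with the most sign changes

**Lemma A.1.** *Let $F$ be a stack of length $s$, and let $\mathbf p(t)$ be affine in $t$. Suppose that $F(\mathbf p(t))$ strictly alternates in sign at $t_0<\dots<t_N$. Then $N\le q^s$. If $N=q^s$, the following hold.*

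*(a) Block $b$ has $q$ consecutive linear pieces $A^b_1,\dots,A^b_q$, taken along the path if $b=1$, and across the positive quadrant in a suitable direction if $b>1$. After renumbering neurons, $A^b_{j+1}-A^b_j=\pm\mathbf v^b_j(\mathbf w^b_j)^\top$. For $b<s$, the determinants of the pieces are nonzero and alternate in sign.*

*(b) If $c$ is the $i$-th string in snake order, there is a zero $z_c\in(t_{i-1},t_i)$ of $F\circ\mathbf p$ such that $F\circ\mathbf p$ weakly keeps one sign on $[t_{i-1},z_c]$ and the other on $[z_c,t_i]$.*

*(c) At the input $\mathbf p(z_c)$, all wide preactivations are nonzero, all narrow ones are positive, and block $b$ is in its piece $c_b$. Near this input, $F$ equals the nonzero linear form $F_c=A^s_{c_s}\cdots A^1_{c_1}$.*

*Proof.* Call the intervals $(t_{i-1},t_i)$ *gaps*. Cut $[t_0,t_N]$ wherever a preactivation of $B_1$ changes sign. This gives at most $q$ closed pieces. If there are $q$, each neuron switches at its own cut point, which gives the difference formula in (a) for $b=1$.

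Let $s=1$. Every gap contains a zero. The zeros in one piece form an interval that avoids all $t_i$, so they lie in one gap. Hence $N\le q$. If $N=q$, the $q$ zero sets are nonempty and lie in different gaps. None contains an endpoint of its piece, so each is a single interior point. This proves (b) and (c).

Let $s>1$, and write $F=F'\circ[\cdot]_+\circ B_1$. Let $N'\le q^{s-1}$ be the largest number of sign changes of $F'$ along the segment $E$ joining $\mathbf e_1$ and $\mathbf e_2$. We can cut $E$ at $N'$ interior zeros of $F'$ so that $F'$ does not take both signs on any part. Let $R_1,\dots,R_{N'}$ be the closed rays from the origin through these zeros, in angular order. Put $R_0=-R_2$ if $N'\ge3$, and otherwise let $R_0$ be the ray through $(-1,-1)$.

The function $F'\circ[\cdot]_+$ vanishes on these rays, and does not take both signs in any sector between them. So the path $B_1(\mathbf p(t))$ meets a ray in every gap. The times at which a given piece meets a given ray form an interval, which lies in a single gap.

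If $N'\le2$, a piece therefore accounts for at most $3<q^{s-1}$ gaps. If $N'\ge3$, there are three cases:

- A piece that avoids $R_0$ accounts for at most $N'$ gaps.
- A piece that passes through the origin accounts for only one.
- Any other piece that meets $R_0$ misses $R_2$. By convexity it also misses $R_1$ or $R_3$, so it accounts for fewer than $N'$ gaps.

Thus $N\le q^s$.

Suppose that equality holds. Then there are $q$ pieces, $N'=q^{s-1}$, and the path avoids $R_0$. Every piece meets all of $R_1,\dots,R_{N'}$, and the $qN'$ meetings lie in different gaps. So each $A^1_j$ is invertible, and each meeting is a single interior point of its piece.

In the plane slit along $R_0$, the polar angle is continuous along the path and strictly monotone on each piece. Since each piece passes all $N'$ rays, the direction of rotation alternates. Hence so does the sign of $\det A^1_j$.

All of this holds for any valid choice of the cuts of $E$. Now orient $E$ in the direction of rotation of the first piece, apply the induction hypothesis to $F'$, and cut at the zeros that it provides. This choice is valid by (b) and the maximality of $N'$. The meetings then occur in snake order, one in each gap, and (a)–(c) follow. ∎

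### A.2 The network

For $j=1,\dots,k/2$, let $\tau_j=2j-1$. Let $\gamma_j=4(-1)^{j+1}$ for $j<k/2$, and let $\gamma_{k/2}=-3$. Then $\sum_j\gamma_j=1$. With $\sigma$ ranging over $\pm1$, define
$$g(t)=\sum_{j,\sigma}\sigma\gamma_j[\sigma t+\tau_j]_+,\qquad h(t)=\sum_{j,\sigma}|\gamma_j|\tau_j[\sigma t+\tau_j]_+>0 .$$
The function $g$ is odd, and equals $2t-\sum_j\gamma_j[t-\tau_j]_+$ for $t\ge0$. Its slopes alternate in sign, $g(\tau_j)=2(-1)^{j+1}$, and $g(k+2)=1$. So $g$ alternates in sign along the $q+1$ *nodes* $\pm\tau_j,\pm(k+2)$.

For $\rho>0$, define $k$ neurons by
$$\mathbf w_{j,\sigma}=\sqrt{|\gamma_j|}\,(\sigma,\rho\tau_j)^\top,\qquad \mathbf v_{j,\sigma}=\mathbf w_{j,\,\sigma\operatorname{sign}\gamma_j}.$$
The resulting block satisfies
$$B(\rho t,1)=\rho^2h(t)\,\big(\rho T(t),1\big),\qquad\text{where } T=\frac{g}{\rho^2h}. \tag{4}$$
We use it for blocks $1,\dots,r-1$. The last block has the same incoming vectors, and the outgoing weights $\sigma\operatorname{sign}(\gamma_j)\|\mathbf w_{j,\sigma}\|$. It maps $(\rho t,1)$ to $\rho g_\rho(t)$, where $g_\rho$ is $g$ with each $\gamma_j$ multiplied by $\sqrt{1+\rho^2\tau_j^2}$.

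Fix $\rho<1/(k+2)$ small enough that:

- **(P1)** At every node, $|T|>k+2$ and $g_\rho$ has the sign of $g$.
- **(P2)** For each incoming vector $\mathbf w$ of the last block, the two pieces $A,A'$ adjacent to its breakpoint satisfy $(A\mathbf w)(A'\mathbf w)<0$.

Property (P2) holds for small $\rho$ because, as $\rho\to0$, each piece tends to $(\text{a slope of }g,\,0)$ and $\mathbf w$ tends to a nonzero multiple of $\mathbf e_1$.

Finally, apply the rotation $(a,b)\mapsto(b+a,b-a)/\sqrt2$ to the outgoing vectors of blocks $1,\dots,r-1$ and to the incoming vectors of blocks $2,\dots,r$. This defines $\theta^*$. The rotation preserves (P2). It sends $(\rho t,1)$ into the open positive quadrant whenever $|t|\le k+2$, so the narrow ReLUs do not affect such vectors. By construction:

- **(P3)** The wide neurons split into $k$ *chains*, each with one neuron per block. In a chain, the outgoing vector of each neuron is the incoming vector of the next, and all $2r$ incoming and outgoing weights have the same nonzero norm.

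**Lemma A.2.** *There are $t_0<\dots<t_{q^r}$ at which $\Phi(\theta^*;\cdot)$ alternates in sign and all narrow neurons are active.*

*Proof.* Work in the coordinate $t$ of (4). We show that the last $s$ blocks have $q^s+1$ such points in $[-k-2,k+2]$. For $s=1$, take the nodes. Given the points for $s$, (P1) shows that $T$ visits all of them, in increasing or decreasing order, between any two consecutive nodes. The $q$ lists of preimages together have at least $q^{s+1}$ sign changes. Take an alternating subsequence. ∎

Apply Lemma A.1 to $\theta^*$ with $\mathbf p(t)=\bar t$, obtaining $A^b_j$, $z_c$ and $F_c$. Let $\mu_c$ be the absolute slope of $\Phi(\theta^*;\cdot)$ at $z_c$. It is positive, because $F_c\ne0$ and $F_c\bar z_c=0$.

### A.3 The training set

Choose $u\in[q]^{r-1}$ and a three-element set $C\subset[q]$, uniformly and independently. Let $D\subset[q]^r$ consist of:

- the strings $(u,l)$ with $l\in[q]$;
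- the strings $(u',l)$ with $l\in C$, where $u'$ differs from $u$ in exactly one position.

Then $|D|=q+3(r-1)k\le3rq$. The law of $D$ is invariant under permuting the digits in any one position, so for every $c$,
$$\Pr[c\in D]=|D|/q^r\le3rq^{1-r}. \tag{5}$$

Fix small closed intervals $J_i$ around the points $t_i$, on which $\Phi(\theta^*;\cdot)\ne0$ and all narrow neurons are active. The training inputs are one uniformly random *guard* from each $J_i$, and the *pair* $z_c\pm m/\mu_c$ for each $c\in D$. They are labeled by the sign of $\Phi(\theta^*;\cdot)$.

For small $m$, the guards are strictly beyond the margin. Each pair lies between consecutive intervals $J_i$, and inside the neighborhood given by Lemma A.1(c). So the pairs are on the margin, and all narrow neurons are active on them.

Take $\varepsilon\le q^{-r}\min_i|J_i|$ so small that an interval of length $\varepsilon$ meets at most one of the sets $J_i$ and $[z_c-m/\mu_c,z_c+m/\mu_c]$, $c\in[q]^r$. Then (5) gives item 2 of Theorem 3.1.

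### A.4 Global optimality

Fix a realization of $X$ and any feasible network $\tilde\theta$ in $\mathcal N(r,k)$. From now on, all implicit constants depend only on $\theta^*$, and $m$ is sufficiently small in terms of them. They can be chosen uniformly in $D$, which takes finitely many values.

The guards force $q^r$ sign changes, so Lemma A.1 applies to $\tilde\theta$. Denote the resulting objects by $\tilde A^b_j,\tilde z_c,\tilde F_c,\tilde\mu_c$. By part (b), the slopes of $\tilde F_c$ and $F_c$ have the same sign, and for $c\in D$ the zero $\tilde z_c$ lies strictly between the two points of the pair. Hence
$$\delta:=\max_{c\in D}|\tilde z_c-z_c|=O(m).$$

We change coordinates in the narrow layers. Let $G_0=I$, let $G_b=\tilde A^b_{u_b}G_{b-1}(A^b_{u_b})^{-1}$ for $1\le b<r$, and let $G_r=1$. Put
$$\hat A^b_j=G_b^{-1}\tilde A^b_jG_{b-1}.$$
Then $\hat A^b_{u_b}=A^b_{u_b}$ for $b<r$, and products over all $r$ blocks are unchanged. We will not need any bound on the $G_b$.

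**Lemma A.3.** *We have $\hat A^b_j=A^b_j+O(\delta)$ for $b<r$, and $\hat A^r_l=a_l(A^r_l+O(\delta))$ for some $a_1,\dots,a_q>0$.*

*Proof.* Let $P=A^{r-1}_{u_{r-1}}\cdots A^1_{u_1}$ and $c=(u,l)$. The nonzero rows $A^r_l$ and $\hat A^r_l$ annihilate $P(z_c,1)^\top$ and $P(\tilde z_c,1)^\top$, respectively. This gives the second claim with $a_l\ne0$. The agreement of the slope signs gives $a_l>0$.

Fix $b<r$ and $j\ne u_b$. For $l\in C$, let $c(l)\in D$ be the string $(u,l)$ with $u_b$ replaced by $j$, and set
$$\alpha_l=A^r_lA^{r-1}_{u_{r-1}}\cdots A^{b+1}_{u_{b+1}},\qquad \beta_l=A^{b-1}_{u_{b-1}}\cdots A^1_{u_1}\bar z_{c(l)}.$$
The matrix $Y=A^b_j$ solves the three equations $\alpha_lY\beta_l=0$. The vectors $\beta_l$ are pairwise nonparallel. So are the rows $\alpha_l$, since they annihilate the vectors $A^b_j\beta_l$.

The three equations are therefore independent. Indeed, if $C=\{l,l',l''\}$, a rank-one matrix $Y$ with $\alpha_{l'}Y=0$ and $Y\beta_{l''}=0$ satisfies two of them and violates the third. So their solutions are exactly the multiples of $A^b_j$.

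The equations $\tilde F_{c(l)}(\tilde z_{c(l)},1)^\top=0$, divided by $a_l$, say that $\hat A^b_j$ solves an $O(\delta)$ perturbation of this system. Hence $\hat A^b_j=\kappa_j(A^b_j+O(\delta))$, and the slope signs give $\kappa_j>0$. The same holds for $j=u_b$, with $\kappa_{u_b}=1$.

By Lemma A.1(a), the matrix $\hat A^b_{j+1}-\hat A^b_j$ is singular. So $\kappa_{j+1}/\kappa_j$ is a positive eigenvalue of $(A^b_{j+1})^{-1}A^b_j+O(\delta)$. By the same lemma, the unperturbed matrix has the eigenvalue 1 and a negative determinant, so its other eigenvalue is negative. Thus $\kappa_{j+1}/\kappa_j=1+O(\delta)$, and every $\kappa_j$ is $1+O(\delta)$. ∎

The next lemma shows that a competitor cannot reach the margin sooner by placing a breakpoint near one of its zeros.

**Lemma A.4.** *If $c\in D$ and $x$ belongs to its pair, then $|\Phi(\tilde\theta;x)|\le\tilde\mu_c|x-\tilde z_c|$.*

*Proof.* Let $H$ be the closed interval between $\tilde z_c$ and $x$. Let $\tilde P_b=\tilde A^b_{c_b}\cdots\tilde A^1_{c_1}$, with $\tilde P_0=I$, and define $P_b$ likewise for $\theta^*$. For $b<r$, $j\in[k]$ and $t\in H$, Lemma A.3 gives
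$$G_b^{-1}(\tilde A^b_{j+1}-\tilde A^b_j)\tilde P_{b-1}\bar t=(A^b_{j+1}-A^b_j)P_{b-1}\bar z_c+O(m).$$
This is nonzero by Lemma A.1(a),(c) for $\theta^*$. So no preactivation of block $b$ vanishes on the segment $\{\tilde P_{b-1}\bar t:t\in H\}$, and the block acts on it as $\tilde A^b_{c_b}$.

We claim that, for $0\le b<r$, the input of block $b+1$ at $x$ has the form
$$\omega\tilde P_b\bar t,\qquad\text{with } t\in H,\quad \omega>0,\quad \omega|t-\tilde z_c|\le|x-\tilde z_c|. \tag{6}$$
This is clear for $b=0$. If it holds for $b-1$, block $b$ outputs $\mathbf p=\omega\tilde P_b\bar t$. This vector has a positive coordinate, since $\Phi(\tilde\theta;x)\ne0$. If it has no negative coordinate, (6) follows.

Otherwise, say $p_1<0<p_2$; the other case is symmetric. The vector $\mathbf p^0=\tilde P_b(\tilde z_c,1)^\top$ has positive coordinates, so the segment from $\mathbf p^0$ to $\mathbf p/\omega$ crosses the positive second axis. Hence $[\mathbf p]_+=\omega'\tilde P_b(t',1)^\top$ for some $t'\in H$ and $\omega'>0$. Moreover,
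$$0<\det(\mathbf p^0,[\mathbf p]_+)=p^0_1p_2<p^0_1p_2-p^0_2p_1=\det(\mathbf p^0,\mathbf p).$$
Dividing by $|\det\tilde P_b|$ gives $\omega'|t'-\tilde z_c|<\omega|t-\tilde z_c|$. This proves (6).

Now let $\mathbf p=\omega\tilde P_{r-1}\bar t$ be the input of the last block. The pieces of this block divide the quadrant into $q$ sectors, and each has its own zero ray in its interior. For $l\ne c_r$ and all $t'\in H$,
$$\tilde A^r_l\tilde P_{r-1}(t',1)^\top=a_l\big(A^r_lP_{r-1}\bar z_c+O(m)\big)\ne0,$$
because distinct pieces of the last block of $\theta^*$ have distinct zero rays.

So $\mathbf p$ lies either in sector $c_r$, or in an adjacent sector $l$, between the common boundary ray and the zero ray of $l$. In the second case, $\tilde A^r_l$ and $\tilde A^r_{c_r}$ agree on the boundary ray. On the zero ray, the former vanishes while the latter keeps its sign. Hence $|\tilde A^r_l\mathbf p|\le|\tilde A^r_{c_r}\mathbf p|$. In both cases,
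$$|\Phi(\tilde\theta;x)|\le|\tilde A^r_{c_r}\mathbf p|=\omega\tilde\mu_c|t-\tilde z_c|,$$
and (6) completes the proof. ∎

*Proof of Theorem 3.1.* It remains to show that $\|\tilde\theta\|\ge\|\theta^*\|$. For $c\in D$, apply Lemma A.4 to the point of the pair that is nearer to $\tilde z_c$. Feasibility gives $m\le\tilde\mu_c\,(m/\mu_c-|\tilde z_c-z_c|)$, and therefore
$$\tilde\mu_c/\mu_c\ge1+\mu_c|\tilde z_c-z_c|/m .$$
By Lemma A.3, $\tilde\mu_c/\mu_c=a_{c_r}(1+O(\delta))$. Every $l\in[q]$ is the last digit of a string in $D$. So, with $\mu=\min_c\mu_c$,
$$a_l\ge1-O(\delta)\ \text{ for all }l,\qquad a_{l^*}\ge(1-O(\delta))(1+\mu\delta/m)\ \text{ for some }l^*. \tag{7}$$

Consider a chain $(j_1,\dots,j_r)$ from (P3), numbered as in Lemma A.1, whose weights have squared norm $M$. Let $\Delta^b=A^b_{j_b+1}-A^b_{j_b}$, and define $\tilde\Delta^b$ and $\hat\Delta^b$ likewise. Let $\mathbf e$ be the unit vector along $\mathbf w^1_{j_1}$, and write $j=j_r$.

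By (P3), the vector $\xi=\Delta^{r-1}\cdots\Delta^1\mathbf e$ is parallel to $\mathbf w^r_j$, and $|\Delta^r\xi|=M^r$. By (P2), the numbers $A^r_j\xi$ and $A^r_{j+1}\xi$ have opposite signs. Their absolute values are thus $\pi M^r$ and $(1-\pi)M^r$ for some $\pi\in(0,1)$. Lemmas A.1(a) and A.3 now give
$$\prod_{b=1}^r\|\tilde{\mathbf v}^b_{j_b}\|\,\|\tilde{\mathbf w}^b_{j_b}\|\ \ge\ |\tilde\Delta^r\cdots\tilde\Delta^1\mathbf e|\ =\ |\hat\Delta^r\cdots\hat\Delta^1\mathbf e|\ \ge\ (1-O(\delta))\,M^r\big(\pi a_j+(1-\pi)a_{j+1}\big).$$
By the AM–GM inequality, these $r$ neurons contribute at least
$$(1-O(\delta))\cdot2rM\cdot\big(\pi a_j+(1-\pi)a_{j+1}\big)^{1/r}$$
to $\|\tilde\theta\|^2$. The corresponding neurons of $\theta^*$ contribute exactly $2rM$ to $\|\theta^*\|^2$.

The chains partition the wide neurons, and some chain has $l^*\in\{j,j+1\}$. Summing over chains, and using (7) and $\delta/m=O(1)$, we obtain constants $c_1,c_2>0$, depending only on $\theta^*$, such that
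$$\|\tilde\theta\|^2\ \ge\ \|\theta^*\|^2-c_1\delta+c_2\,\delta/m .$$
For $m\le c_2/c_1$, the right-hand side is at least $\|\theta^*\|^2$. ∎

## B Proofs for Section 4

*Proof of Theorem 4.1.* A chain-rule gradient $\mathbf g$ at $x$ has the components
$$\mathbf g_{U_j}=[w_jx+b_j]_+\,\beta,\qquad \mathbf g_{b_j}=\sigma_j'\,\beta^\top U_j,\qquad \mathbf g_{w_j}=x\,\mathbf g_{b_j}.$$
Here $\sigma'_j$ is the derivative assigned to neuron $j$, and $\beta$ is the derivative of the output with respect to the second-layer preactivations. For $L=2$, we have $\beta=1$. Define the linear functional $\operatorname{sl}(\mathbf g)=\sum_jw_j\mathbf g_{b_j}$, and put $\nu_i=\lambda_iy_i\operatorname{sl}(\mathbf g_i)$.

The number $\operatorname{sl}(\mathbf g)$ is the chain-rule derivative of $\Phi$ with respect to $x$. In the interior of a region it equals the true slope, whichever derivatives are assigned at zero, because a preactivation that vanishes there vanishes on the whole region. Hence $\nu_i\ne0$ implies that $x_i$ is a candidate.

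Both labels occur, so $\Phi$ is not constant and some $w_j$ is nonzero. Multiplying the $w_j$-component of (2) by $w_j$ and summing gives
$$\sum_i\nu_ix_i=\sum_jw_j^2>0. \tag{8}$$

Let $\psi$ be admissible. Let $\mathbf d$ be the parameter direction with $U_j$-components $V_j$, with $b_j$-components $w_j\psi(t_j)$, and with all other components zero. In (3) we may replace the indicator by $\sigma_j'$, since $\psi(x)-\psi(t_j)$ vanishes at $x=t_j$. Therefore
$$\langle\mathbf g,\mathbf d\rangle=\beta^\top\sum_j\big(V_j[w_jx+b_j]_++\sigma'_jU_jw_j\psi(t_j)\big)=\psi(x)\operatorname{sl}(\mathbf g).$$
This identity passes to convex combinations of gradients. Pairing (2) with $\mathbf d$ yields
$$\Lambda(\psi)=\langle\theta,\mathbf d\rangle=\sum_i\nu_i\psi(x_i). \tag{9}$$
In particular, $\Lambda$ is linear and does not depend on the choice of the $V_j$.

The right-hand side of (3) is linear in $\psi$. As a function of $x$, it is continuous and affine on each cell. Every such function is of the form on the left-hand side, up to an affine map $\mathbb R\to\mathbb R^{k_2}$. So the admissible functions have codimension at most $2k_2$ in $\Psi$. Putting their defining equations in reduced echelon form gives a basis whose elements have at most $2k_2+1$ nonzero coordinates, as Step 1 requires.

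The function $\psi(x)=x$ is admissible, with $V_j=U_j$. By (8) and (9), $\Lambda$ does not vanish on it, so Step 2 succeeds. For the chosen $\psi$, (9) gives an index $i$ with $\nu_i\ne0$ and $\psi(x_i)\ne0$. This training input is in the output. The output is drawn from at most $2(2k_2+1)$ cells, each of which has at most $2K$ candidates.

It remains to bound $K$ for $\mathcal N(r,k)$. Let $K_s$ be the largest number of regions along an affine path of narrow preactivations that is followed by $s$ blocks, and let $K_0=1$. The narrow layer cuts the path into at most three intervals, and both of its neurons are active on at most one of them. On each of the others, its output is a positive multiple of a fixed vector, so no later layer cuts further.

Hence $K_s\le qK_{s-1}+2$. Since $q\ge5$,
$$K\le K_{r-1}\le q^{r-1}+\frac{2(q^{r-1}-1)}{q-1}\le\tfrac32q^{r-1}.$$
With $k_2=2$, the output has at most $20K\le30q^{r-1}$ points. ∎
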